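# Non-asymptotic Lower Bounds for Maximum Likelihood Estimates of Markov Equilibria via Trace Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Li showed that the transition frequencies of a stationary Markov trajectory of length $n$ estimate the equilibrium law of a transition with mean square Frobenius error $O(1/(n\eta))$. Here $\eta$ is the spectral gap, and the number of states $d$ plays no role. We show that this bound cannot be extended to the equilibrium of the chain that maximizes the likelihood given the first state, with or without the constraint of reversibility. For both estimators we prove the upper bound $O(d/(n\eta))$ on reversible chains. For large $n\eta$ we construct reversible chains that attain it up to a factor $O(\ell^2)$, provided that $\eta\le1/\ell$ and $d\ge\ell^2$. Here $\ell\asymp\log(n\eta)$ with the constraint and $\ell=(n\eta)^{o(1)}$ without it. In particular, a dimension-free guarantee needs at least $\exp(c/\eta)$ and $\exp(c\log^2(1/\eta))$ observations, respectively, where counting needs $O(1/\eta)$.

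## 1. Introduction

A Markov model is often fitted in order to predict an equilibrium. The usual procedure is to maximize the likelihood of the observed transitions, possibly under detailed balance, and then to compute the invariant distribution of the fitted matrix [BBBP09, TWPN15]. This paper studies how long a trajectory the procedure needs.

Let $P=[p(u,v)]$ be an irreducible transition matrix on a finite set $\Omega$, with invariant distribution $\mu$. We observe a stationary trajectory $X_0,\dots,X_n$ and wish to estimate $D_\mu P=[\mu(u)p(u,v)]$. Let $N(u,v)$ count the steps from $u$ to $v$, and put $R_n=N/n$. Huang and Li [HL24, Theorem 2.1] proved that

$$
\mathbb E\|R_n-D_\mu P\|_F^2\le\frac{4+\eta_p(P)}{n\,\eta_p(P)}. \tag{1.1}
$$

Here $\eta_p(P)$ is the iterated Poincaré gap, which equals the spectral gap $\eta(P)$ for a reversible chain. Neither $|\Omega|$ nor $\min_u\mu(u)$ appears. They obtained the same rate for a symmetric counting estimator, and they pointed out that the existing reversibility-preserving estimators have no non-asymptotic guarantee.

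Normalizing the rows of $R_n$ gives the maximum likelihood transition matrix $\hat P$. However, the row sums of $R_n$ are in general not its invariant distribution $\hat\pi$. The fitted model therefore predicts a different matrix,

$$
W^{\rm ml}=D_{\hat\pi}\hat P .
$$

Maximizing over reversible matrices gives, in the same way, a matrix $W^{\rm rev}$. The counts into and out of each state agree, except for one unit at $X_0$ and one unit at $X_n$. One might thus expect (1.1) to extend to both estimators.

Our first contribution is to show that it does not, even with an arbitrary polynomial in $1/\eta$ in place of $1/\eta$. The fitted equilibrium can collapse onto the last observed state.

**Theorem 1.1.** *There are absolute constants $c,C>0$ with the following property. Let $0<\eta<1$ and $n\ge C/\eta$. Suppose that either*

$$
W=W^{\rm rev}\ \text{ and }\ n\le e^{c/\eta},\qquad\text{or}\qquad W=W^{\rm ml}\ \text{ and }\ n\le e^{c\log^2(1/\eta)} .
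$$

*Then there is a reversible $P$ with $\eta(P)\ge\eta$ such that, with probability at least $0.99$, the count matrix is irreducible on the visited states and*

$$
W(X_n,X_n)\ge0.99,\qquad\text{although}\qquad\mu(X_n)\le0.01 .
$$

On this event the maximizer exists and is unique. The failure therefore does not depend on how one treats a trajectory that ends in a new state.

Our second contribution is a non-asymptotic guarantee for both estimators, which loses a factor of the dimension against (1.1).

**Theorem 1.2.** *If $P$ is reversible with $d$ states, then both estimators satisfy*

$$
\mathbb E\|W-D_\mu P\|_F^2\le\frac{Cd}{n\,\eta(P)} .
$$

*For $W^{\rm ml}$ the bound holds for every irreducible $P$, with $\eta_p(P)$ in place of $\eta(P)$.*

The full version of Theorem 1.1 shows that the factor $d$ is nearly optimal in the range of parameters stated in Corollary 2.3. The two bounds differ by $O(\log^2(n\eta))$ for $W^{\rm rev}$ and by $(n\eta)^{o(1)}$ for $W^{\rm ml}$.

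In practice a reducible count matrix is restricted to its largest strongly connected component [BBL+11]. With this convention, the reversible estimator fails without any dependence in the data.

**Theorem 1.3.** *For every large $n$ there is a distribution on $O(n\log n)$ states such that $W^{\rm rev}$, computed from $n+1$ independent samples after this restriction, has Frobenius error at least $1/40$ with probability bounded away from zero.*

All three results come from one mechanism. Each likelihood estimator reweights the counts, and the weights behave like the exponential of a voltage. This voltage is created by a unit current between $X_0$ and $X_n$ in the network traced by the trajectory. A resistance of logarithmic size can then outweigh the whole sample.

Section 2 gives the definitions and the complete statements, and discusses earlier work. Section 3 develops the network description and builds two graphs on which the weights become large. Section 4 proves the error bounds. An elementary moment computation is left to the appendix.

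## 2. Non-asymptotic estimates of fitted equilibria

### 2.1. Fundamentals

#### 2.1.1. Notation

For a matrix, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_1$ is the sum of the absolute values of the entries. A *probability matrix* has nonnegative entries with total sum one. The letters $c,C$ denote positive absolute constants, and $C_\delta$ denotes a constant depending only on $\delta$.

#### 2.1.2. Markov chains

All chains are irreducible and have at least two states. They are stationary unless a starting state is specified. Let $L^0_{2,\mu}$ be the space of functions of $\mu$-mean zero, with the norm $\|\cdot\|_\mu$ of $L_2(\mu)$. The iterated Poincaré gap [Cha23, HL24] is

$$
\eta_p(P)=\inf_{0\ne f\in L^0_{2,\mu}}\frac{\|(I-P)f\|_\mu}{\|f\|_\mu}\in(0,2].
$$

It is a smallest singular value, so $P$ and its time reversal have the same gap.

#### 2.1.3. The estimators

The following definitions apply to any path $x_0,\dots,x_n$ with $n\ge1$. Write $a=x_0$ and $b=x_n$, and let $V$ be the set of visited states. Put

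$$
N(u)=\sum_vN(u,v),\qquad S(u,v)=N(u,v)+N(v,u),\qquad\bar R_n=\frac{S}{2n}.
$$

Counting arrivals and departures gives

$$
\sum_uN(u,v)=N(v)+\mathbb 1_b(v)-\mathbb 1_a(v). \tag{2.1}
$$

The path is *irreducible* if the directed graph of its steps is strongly connected on $V$. Equivalently, this graph contains a directed path from $b$ to $a$. Let $\mathcal I$ be the event that $X_0,\dots,X_n$ is irreducible.

On $\mathcal I$, we maximize the likelihood $\prod_{u,v}q(u,v)^{N(u,v)}$ over the irreducible transition matrices $Q$ on $V$, or over the reversible ones among them. Each problem has a unique solution $\hat P$, by Lemma 3.1. The corresponding matrices $D_{\hat\pi}\hat P$, extended by zero to $\Omega^2$, are $W^{\rm ml}$ and $W^{\rm rev}$. Off $\mathcal I$ they may be **arbitrary** probability matrices, except in Theorem 2.4.

#### 2.1.4. Trace networks

The *trace network* of a path has one unit conductor for each step. Its energy is $\mathcal E(f)=\sum_t(f(x_{t+1})-f(x_t))^2$. We write $\operatorname{Res}(x,y)$ for the effective resistance, which is infinite if $x\ne y$ are not connected. We use the following standard facts about finite networks [LP16].

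- Effective resistance satisfies the triangle inequality, and adding edges does not increase it.
- Every $f$ satisfies $(f(x)-f(y))^2\le\operatorname{Res}(x,y)\,\mathcal E(f)$ for connected $x,y$.
- In a connected network of unit conductors, the effective resistances across all edges sum to the number of vertices minus one (Foster's theorem).
- A connected network carries a centered Gaussian field $g$ with $\operatorname{Var}(g(x)-g(y))=\operatorname{Res}(x,y)$.
- For the walk on a weighted graph with vertex weights $\kappa(x)$, the probability of going from $x$ to $y$ before returning to $x$ is $1/(\kappa(x)\operatorname{Res}(x,y))$. The mean commute time is $\operatorname{Res}(x,y)\sum_z\kappa(z)$.

### 2.2. Main results

The first theorem contains Theorem 1.1, which is the case $\varepsilon=0.01$ with $d$ large. We write $m$ for the effective sample size.

**Theorem 2.1.** *For each $0<\varepsilon\le1/4$ there is a constant $K=K(\varepsilon)$ with the following property. Let $m=n\eta\ge K$, and consider either of the cases*

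1. *$W=W^{\rm rev}$ and $\ell=K\log m$;*
2. *$W=W^{\rm ml}$ and $\ell=\exp(K\sqrt{\log m})$.*

*If $\eta\le1/\ell$ and $d\ge\ell^2$, then there is a reversible $P$ on at most $d$ states, with $\eta(P)\ge\eta$, such that*

$$
\mathbb P\big\{\mathcal I,\ \ W(X_n,X_n)\ge1-\varepsilon,\ \ \mu(X_n)\le\varepsilon\big\}\ \ge\ \min\Big\{1-\varepsilon,\ \frac{d}{m\,\ell^2}\Big\}.
$$

The second theorem contains Theorem 1.2.

**Theorem 2.2.** *Let $P$ be irreducible with $d$ states, and put $m=n\,\eta_p(P)$.*

1. *In the trace network of $X_0,\dots,X_n$,*
$$\mathbb E\min\{1,\operatorname{Res}(X_0,X_n)\}\le Cd/m .$$
2. *Each of $\mathbb P(\mathcal I^c)$, $\mathbb E\|W^{\rm ml}-R_n\|_1$ and $\mathbb E\|W^{\rm rev}-\bar R_n\|_1$ is at most $Cd/m$.*
3. *We have $\mathbb E\|W^{\rm ml}-D_\mu P\|_F^2\le Cd/m$. If $P$ is reversible, the same bound holds for $W^{\rm rev}$.*

For an initial distribution $\nu$, a change of measure gives these upper bounds with an extra factor $\|\nu/\mu\|_\infty$.

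When $\varepsilon=1/4$, the error on the event in Theorem 2.1 is at least $1/2$. The two theorems therefore locate the worst-case risk.

**Corollary 2.3.** *Assume the hypotheses of Theorem 2.1 with $\varepsilon=1/4$. Then, with the supremum taken over reversible $P$ with at most $d$ states and $\eta(P)\ge\eta$,*

$$
\frac3{16}\min\Big\{1,\frac{d}{n\eta\,\ell^2}\Big\}\ \le\ \sup_P\mathbb E\|W-D_\mu P\|_F^2\ \le\ C\min\Big\{1,\frac d{n\eta}\Big\}.
$$

For instance, take $d=\lceil m^\alpha\rceil$ with fixed $0<\alpha<1$, and let $m\to\infty$ with $\eta\le1/\ell$. The worst-case risk of either likelihood estimator is $m^{\alpha-1+o(1)}$, while that of $R_n$ and $\bar R_n$ is $O(m^{-1})$.

A path passes through its strongly connected components one after another. Restricting the counts to one component thus amounts to keeping a time interval. By *trimming* we mean keeping the largest component. The next theorem holds whether size is measured by states or by steps.

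**Theorem 2.4.** *For every $n\ge C$ there is a distribution $\mu$ on at most $Cn\log n$ states with the following property. Let $X_0,\dots,X_n$ be independent with law $\mu$, so that $\eta(P)=1$. With probability at least $c$, trimming discards at most $C\log n$ observations, and the reversible estimator of the trimmed path satisfies $\|W^{\rm rev}-D_\mu P\|_F\ge1/40$.*

### 2.3. Related works

For a fixed finite chain, the likelihood estimator and smooth functions of it are asymptotically normal [AG57, GTV26]. In the reversible case the symmetrized counts are asymptotically efficient [GW99]. Bouzebda and Trevezas [BT26] treat a fixed countable chain. They prove efficiency of a plug-in estimator and show that the bootstrap from the fitted matrix can nevertheless fail. Their main fit uses complete return cycles, for which the fitted invariant law equals the visit frequencies. Our bounds are uniform over chains at a finite $n$, and the lower bounds are caused by the failure of the path to close.

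The closest finite-sample results are those of [HL24], [WK21] and [HKL+19]. The bounds on $D_\mu P$ in the first two concern counting estimators. Hsu et al. [HKL+19] control the invariant distribution of a smoothed empirical matrix through perturbation bounds. That route requires every row to be estimated, so it depends on $\min_u\mu(u)$. Theorem 2.2 has no such dependence and allows periodic chains. We know of no earlier finite-sample risk bound for $W^{\rm rev}$, and of no earlier lower bound separating either estimator from counting on the event $\mathcal I$.

The reversible likelihood equations and the uniqueness of their solution are known [BBBP09, TWPN15]. They are the equations of a Bradley–Terry model, for which existence under strong connectivity is classical [For57]. We include a short proof in the form that we need. Effective resistance is known to govern that model when outcomes are independent on a prescribed comparison graph [HOS19, HLX26]. Here the graph is produced by the trajectory, and the outcomes are tied together by (2.1). Resistances of random walk traces were studied for transient walks in [BGL07, BGS11].

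Symmetrizing the counts is discouraged in [TWPN15], because it is biased when trajectories are short compared with the relaxation time. Our results do not conflict with this advice. They show that the comparison can be reversed for one long trajectory.

Several questions remain open. We do not close the factor $\ell^2$ in Corollary 2.3, and we do not show that the sample sizes in Theorem 1.1 are the exact thresholds for failure on $\mathcal I$. We also do not treat the likelihood that includes the factor $\mu(X_0)$.

## 3. Likelihood equations on trace networks

### 3.1. The estimators as tilted counts

Fix an irreducible path. A positive function $h$ on $V$ is an *ml-tilt* if

$$
\sum_uN(u,v)h(u)=N(v)h(v)\qquad(v\in V). \tag{3.1}
$$

It is a *rev-tilt* if $h=e^{2\phi}$, where

$$
\sum_uS(u,v)\tanh\big(\phi(v)-\phi(u)\big)=\mathbb 1_b(v)-\mathbb 1_a(v)\qquad(v\in V). \tag{3.2}
$$

Note that $\tanh(\phi(v)-\phi(u))=(h(v)-h(u))/(h(v)+h(u))$. Steps from a state to itself affect neither system. In both systems, summing over $v$ gives an identity, so any one equation follows from the others.

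**Lemma 3.1.** *Both likelihood problems have a unique solution. In each case $h(u)=n\hat\pi(u)/N(u)$ is a tilt of the corresponding kind, and*

$$
W^{\rm ml}(u,v)=R_n(u,v)\,h(u),\qquad W^{\rm rev}(u,v)=\bar R_n(u,v)\,\frac{2h(u)h(v)}{h(u)+h(v)} . \tag{3.3}
$$

*Proof.* The unconstrained maximizer is $N(u,v)/N(u)$, and (3.1) says that $\hat\pi$ is invariant.

For the reversible problem, put $\Delta_t=\phi(x_{t+1})-\phi(x_t)$ and consider $\sum_t(\Delta_t-\log\cosh\Delta_t)$. Each term is at most $\log2$ and tends to $-\infty$ as $\Delta_t\to-\infty$. By irreducibility, some $\Delta_t$ is at most $-(\max\phi-\min\phi)/|V|$. Hence the sum has a maximizer, and its first-order condition is (3.2).

Add a constant to $\phi$ so that $h=e^{2\phi}$ satisfies $\sum_uN(u)h(u)=n$, and define

$$
\hat p(u,v)=\frac{S(u,v)}{N(u)}\cdot\frac{h(v)}{h(u)+h(v)} .
$$

The rows sum to one, by (2.1) and (3.2). This matrix is reversible with respect to $\hat\pi(u)=N(u)h(u)/n$, and it gives (3.3).

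Now let $Q$ be reversible with positive likelihood, and put $g=\log(q/\hat p)$ on the support of $S$. Detailed balance for both matrices gives $g(u,v)-g(v,u)=\psi(v)-\psi(u)$ for some function $\psi$. The matrix $N(u,v)-N(u)\hat p(u,v)$ is antisymmetric with zero row sums, so it is orthogonal to $g$. Therefore

$$
\sum_{u,v}N(u,v)g(u,v)=\sum_uN(u)\sum_v\hat p(u,v)\log\frac{q(u,v)}{\hat p(u,v)}\le0,
$$

with equality only if $Q=\hat P$. ∎

**Lemma 3.2.** *Let $h$ be a tilt of either kind.*

1. *Let $\emptyset\ne B\subset V\setminus\{b\}$, and let $\partial B$ be the set of its neighbors outside $B$ in the trace network. Then $\max_Bh\le\max_{\partial B}h$. Moreover, $h(a)\le h\le h(b)$ on $V$.*
2. *Suppose that $b\in B$, $a\notin B$, and all steps between $V\setminus B$ and $B$ use one pair $u\notin B$, $v\in B$. Then $h(v)/h(u)=1+1/N(v,u)$.*
3. *If $h=e^{2\phi}$ is a rev-tilt, $0<t<n$, and $x_t$ is visited only once, then $\phi(x_{t+1})-\phi(x_t)=\phi(x_t)-\phi(x_{t-1})$.*

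*Proof.* (1) Suppose that the maximum over $B\cup\partial B$ is attained at $v\in B$. Since $v\ne b$, we have $\sum_uN(u,v)\le N(v)$, and the right side of (3.2) is nonpositive. Either equation then forces $h(u)=h(v)$ whenever $N(u,v)>0$. Follow a directed path from $b$ to $v$ backward until it leaves $B$. This finds the same value on $\partial B$.

Taking $B=V\setminus\{b\}$ gives $h\le h(b)$. The same argument for minima, with $a$ in place of $b$, gives $h\ge h(a)$.

(2) Put $z=N(v,u)$, so that $N(u,v)=z+1$. Summing the equations over $B$ gives $(z+1)h(u)=zh(v)$ in one case and $(2z+1)\tanh(\phi(v)-\phi(u))=1$ in the other. Both give the stated ratio.

(3) This is (3.2) at $x_t$, since $\tanh$ is odd and injective. ∎

### 3.2. Comparison with counting

A single resistance controls both tilts.

**Lemma 3.3.** *For any path, let $\rho=\min\{1,\operatorname{Res}(a,b)\}$. If $\rho<1$, the path is irreducible. In all cases,*

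$$
\|W^{\rm ml}-R_n\|_1\le3\rho,\qquad\|W^{\rm rev}-\bar R_n\|_1\le3\rho .
$$

*Proof.* Suppose the path is not irreducible, and let $B$ be the set of states reachable from $b$. Then $a\notin B$, no step leaves $B$, and exactly one step enters it. So $\mathcal E(\mathbb 1_B)=1$ and $\operatorname{Res}(a,b)\ge1$.

Both distances are at most $2$, so we may now assume $\rho\le2/3$. We claim that

$$
\frac{h(b)-h(a)}{h(b)+h(a)}\le\rho . \tag{3.4}
$$

We may assume $h(b)>h(a)$. For an ml-tilt, (3.1) and (2.1) give

$$
\mathcal E(h)=\sum_v\Big(\sum_uN(u,v)-N(v)\Big)h(v)^2=h(b)^2-h(a)^2 .
$$

Since $(h(b)-h(a))^2\le\rho\,\mathcal E(h)$, the claim follows.

For a rev-tilt, put $D=\phi(b)-\phi(a)$. All increments satisfy $|\Delta_t|\le D$, by Lemma 3.2(1). Multiply (3.2) by $\phi(v)$ and sum over $v$. As $\tanh(x)/x$ decreases for $x>0$, we get

$$
D=\sum_t\Delta_t\tanh\Delta_t\ \ge\ \frac{\tanh D}{D}\,\mathcal E(\phi)\ \ge\ \frac{D\tanh D}{\rho}.
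$$

Thus $\tanh D\le\rho$, which is (3.4).

By (3.3), the density of each estimator with respect to its counting matrix has mean one and lies in $[h(a),h(b)]$. In particular $h(a)\le1$. The mean absolute deviation of this density is at most $(h(b)-h(a))/2\le\rho/(1-\rho)\le3\rho$. ∎

### 3.3. Construction of the petals

A *petal* is a finite connected graph with symmetric weights $\kappa(x,y)$ and two distinguished vertices without loops, the *root* $o$ and the *tip* $w$. Its walk moves from $x$ to $y$ with probability $\kappa(x,y)/\kappa(x)$, where $\kappa(x)=\sum_y\kappa(x,y)$. Let $T_o$ be the hitting time of $o$, and write

$$
\lambda=\kappa(o),\qquad\Lambda=\sum_x\kappa(x),\qquad r=\operatorname{Res}(o,w),\qquad\sigma=\#\{\text{vertices other than }o\}.
$$

Here $r$ is computed with the conductances $\kappa$.

Start the walk at $w$, and let $\Gamma_j$ be its path up to the $(j+1)$-st visit to $o$. Thus $\Gamma_j$ is a descent to the root followed by $j$ excursions. Its time reversal is a path with $a=o$ and $b=w$.

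Fix $\delta\le1/100$ with $1/\delta$ an integer, and put $j_-=\lfloor\delta\lambda\rfloor$ and $j_+=\lfloor\lambda/\delta^2\rfloor$.

**Definition 3.4.** A petal is *$A$-amplifying* for a given kind of tilt if the following hold.

1. We have $r\ge\delta^2$ and $\max_x\mathbb E_xT_o\le\Lambda r$.
2. With probability at least $1-5\delta$, simultaneously for all $j_-\le j\le j_+$, the reversal of $\Gamma_j$ is irreducible and all its tilts of that kind satisfy $h(w)\ge A\,h(o)$.

In both petals below, the tip maximizes $\mathbb E_xT_o$. The hitting time bound in condition 1 then follows from the commute time identity.

In the first petal, the walk uses fresh states each time it travels between the root and the tip.

**Lemma 3.5.** *For $m\ge3$ there is a petal that is $m^2$-amplifying for rev-tilts, with*

$$
\sigma\le C_\delta\log^2m,\qquad r\le1,\qquad\Lambda r\le C_\delta\log m .
$$

*Proof.* Put $\lambda=\delta^{-2}$, $T=4\delta^{-5}$ and $L=\lceil2T^2\delta^{-1}\log m\rceil$. Besides $o$ and $w$, the petal contains a set $U$ of $T^2L^2/\delta^3$ vertices. Its weights are

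$$
\kappa(o,x)=\kappa(w,x)=\frac{\lambda}{|U|},\qquad\kappa(x,y)=\frac{\lambda(L-2)}{|U|^2}\qquad(x,y\in U),
$$

including $x=y$. Then $r=2\delta^2$, $\Lambda r=2(L+2)$, $j_-=1/\delta$ and $j_+=\delta^{-4}$.

Cut the walk into *passages* at its visits to $\{o,w\}$. Each passage visits a geometric number of independent uniform points of $U$, with mean $L/2$. It then ends at $o$ or at $w$ with equal probability. Each of the following events fails with probability at most $\delta$.

- The path $\Gamma_{j_+}$ has at most $T$ passages. Their mean number is $2(j_++1)\le\delta T$.
- Each of the first $T$ passages visits at least $\delta L/(2T)$ points of $U$. This is a union bound.
- These $T$ passages visit at most $TL/\delta$ points of $U$ in total. This is Markov's inequality.
- The first $TL/\delta$ points of $U$ visited by the walk are distinct. This is a union bound over pairs.
- One of the first $j_-$ excursions from $o$ visits $w$. The failure probability is $2^{-1/\delta}$.

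Suppose all five hold, and let $j_-\le j\le j_+$. The last event makes the reversal of $\Gamma_j$ irreducible. Let $e^{2\phi}$ be a rev-tilt and put $D=\phi(w)-\phi(o)\ge0$.

By Lemma 3.2(3), $\phi$ is linear along every passage. In particular, it is constant along passages from $w$ to $w$. Let $l_i$ be the lengths of the passages that join $o$ and $w$. Equation (3.2) at $w$ reads

$$
1=\sum_i\tanh(D/l_i)\le\frac{2T^2D}{\delta L}.
$$

Hence $h(w)/h(o)=e^{2D}\ge\exp(\delta L/T^2)\ge m^2$. ∎

The second petal is a line segment of length $L$. Replacing its crossing numbers by their means would give a tilt that is polynomial in $L$. Their fluctuations produce a tilt of size $\exp(c_\delta\log^2L)$.

**Lemma 3.6.** *For $m\ge3$ there is a petal that is $m^2$-amplifying for both kinds of tilt, with $\sigma$, $r$ and $\Lambda r$ all at most $\exp(C_\delta\sqrt{\log m})$.*

*Proof.* Take the vertices $o=0,1,\dots,L=w$, and give each edge $\{x,x+1\}$ the weight $\lambda=L^{1-\delta}$. Then $\sigma=L$, $r=L^\delta$ and $\Lambda r=2L^2$. Throughout, $L$ is large in terms of $\delta$.

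For $0\le x<L$, let $Z_x=Z_x^{(j)}$ count the steps from $x$ to $x+1$ in $\Gamma_j$. These numbers are nondecreasing in $j$. If they are all positive, the reversal of $\Gamma_j$ is irreducible, and Lemma 3.2(2) gives

$$
\frac{h(w)}{h(o)}=\prod_{x<L}\Big(1+\frac1{Z_x}\Big)\ge e^{\Theta_j},\qquad\Theta_j=\sum_{x<L}\frac1{Z^{(j)}_x+1}. \tag{3.5}
$$

So it suffices to show that the $Z_x^{(j_-)}$ are positive and that $\Theta_{j_+}$ is large.

We use the classical branching description of crossing numbers [KKS75]. The path $\Gamma_j$ steps from $x+1$ to $x$ exactly $Z_x+1$ times, and its last departure from $x+1$ is such a step. The choices made at different sites are independent. Hence $(Z_x)_{x<L}$ is a Markov chain with $Z_0=j$, in which $Z_{x+1}$ is a sum of $Z_x+1$ independent geometric variables on $\{0,1,\dots\}$ of mean one. In particular, $\mathbb EZ_x=j+x$.

Let $H(z)=\sum_{i=1}^z1/i$. By Lemma A.1,

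$$
M_x=H(Z_x)-H(j)-\sum_{y<x}\gamma(Z_y)
$$

is a martingale, where $0\le\gamma(z)\le2^{-z}$. The conditional variance of $M_{x+1}-M_x$ is at most $C_0/(Z_x+1)$.

*The crossing numbers stay positive.* Take $j=j_-$, and let $\mathcal G$ be the event that $Z_x>\log_2L$ for all $x<L$. Stop the submartingale $H(Z_x)$ when this inequality first fails, or at $x=L-1$. Since $H(z)\le H(L)+z/L$ and $\mathbb EZ_{L-1}\le2L$, we obtain

$$
H(j_-)\le H(\lfloor\log_2L\rfloor)+H(L)\,\mathbb P(\mathcal G)+2 .
$$

As $H(j_-)/H(L)\to1-\delta$, this gives $\mathbb P(\mathcal G)\ge1-2\delta$.

*The sum $\Theta_{j_+}$ is large.* Now take $j=j_+$. The variable $Z^{(0)}_{L-1}$ counts the returns to $w$ before $T_o$, so it is geometric with success probability $1/L$. Thus $Z_{L-1}\ge\delta L$ with probability at least $1-2\delta$.

On $\mathcal G$, monotonicity in $j$ gives $\sum_y\gamma(Z_y)\le1$. So with probability at least $1-4\delta$, the event $\mathcal G$ holds and

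$$
M_{L-1}\ge H(\lceil\delta L\rceil)-H(j_+)-1\ge\tfrac\delta2\log L .
$$

Put $s=\delta^3\log^2L/(4C_0)$. Keep the increment $M_{x+1}-M_x$ only when $\sum_{y\le x}1/(Z_y+1)\le s$. The resulting martingale has variance at most $C_0s$, and it agrees with $M$ on $\{\Theta_{j_+}\le s\}$. Chebyshev's inequality gives

$$
\mathbb P\big\{\Theta_{j_+}\le s,\ M_{L-1}\ge\tfrac\delta2\log L\big\}\le\delta .
$$

Hence $\mathcal G$ and $\Theta_{j_+}>s$ hold together with probability at least $1-5\delta$. By (3.5), the petal is $e^s$-amplifying. Choosing $L=\lceil\exp(C_\delta\sqrt{\log m})\rceil$ with $C_\delta$ large gives $s\ge2\log m$. ∎

## 4. Non-asymptotic error bounds

### 4.1. Lower bounds

We glue many copies of a petal at their roots and make the tips slow to leave. The trajectory then tends to end at a tip, and the tilt inside that one petal dominates the sample.

**Lemma 4.1.** *Let $m=n\eta\ge\delta^{-4}$. Take a petal that is $m^2$-amplifying for the tilts of an estimator $W$, and suppose that $\eta\Lambda r\le\delta^7$. Let $k\ge1$ be an integer with*

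$$
q:=\frac{k}{2mr}\le1-2\delta .
$$

*Then there is a reversible $P$ on $k\sigma+1$ states, with $\eta(P)\ge\eta$, such that*

$$
\mathbb P\big\{\mathcal I,\ W(X_n,X_n)\ge1-2\delta,\ \mu(X_n)\le\delta^2\big\}\ge(1-33\delta)\,q .
$$

*Proof.* *The chain.* Identify the roots of $k$ copies of the petal. At each tip add a loop of weight $\omega=1/(2\eta r)$. Then $k\omega=qn$ and $\Lambda\le\delta\omega$, so the vertex weights sum to at most $(1+\delta)qn\le(1-\delta)n$. Add a loop at $o$ that raises this sum to $n$, and let $P$ be the resulting walk.

Its invariant distribution has the following properties.

- The root has mass at least $\delta$.
- The tips have total mass $q'\ge q$.
- The remaining states have total mass at most $\delta q$.
- One petal without its root has mass at most $2\omega/n=1/(mr)\le\delta^2$.

At a tip, the probabilities of taking the loop and of reaching $o$ before returning are in the ratio $\omega:1/r$. So the number of tip loops before $T_o$, starting from the tip, is geometric on $\{0,1,\dots\}$ with mean $\omega r=1/(2\eta)$. It follows that

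$$
\max_x\mathbb E_xT_o\le\Lambda r+\frac1{2\eta}\le\frac1\eta . \tag{4.1}
$$

The Green matrix of the walk killed at $o$ has row sums $\mathbb E_xT_o$, so its spectral radius is at most $1/\eta$. By reversibility,

$$
\operatorname{Var}_\mu f\le\|f-f(o)\|_\mu^2\le\eta^{-1}\langle f,(I-P)f\rangle_\mu .
$$

Thus $\eta(P)\ge\eta$.

*Paths from a tip.* Consider a path of length $n$ that starts at a tip. Let $\Gamma$ be the concatenation of its steps inside the petal of that tip. Call the path *good* if:

- (a) it ends at $o$ or outside that petal;
- (b) the reversal of $\Gamma$ is irreducible, and its tilts satisfy $h(w)\ge m^2h(o)$;
- (c) $\Gamma$ contains at least $\delta/\eta$ tip loops and at most $\delta^2/\eta$ other steps.

We claim that the walk from a tip is good with probability at least $1-16\delta$.

By (4.1), $\mathbb P_w(T_o>n)\le1/m$. By stationarity, $P^t(o,B)\le\mu(B)/\mu(o)$ for all $t$ and all sets $B$. Hence (a) fails with probability at most $1/m+\delta\le2\delta$.

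Let $J$ count the steps from $o$ into this petal up to time $n$. Run the walk forever, keep its steps inside the petal, and delete the tip loops. This yields the walk of Section 3.3. On (a), the path $\Gamma$ without its tip loops is $\Gamma_J$.

The excursions from $o$, including loops, are independent with mean length $1/\mu(o)$. Each enters this petal with probability $\lambda/(n\mu(o))$. So $\mathbb EJ\le\lambda/\delta$, and $\mathbb P(J>j_+)\le\delta$. By Wald's identity, the mean time needed to reach $o$ and complete $j_-$ excursions into this petal is at most $1/\eta+j_-n/\lambda\le2\delta n$. Thus $\mathbb P(J<j_-)\le2\delta$.

The event in Definition 3.4 fails with probability at most $5\delta$. When it holds together with (a) and $j_-\le J\le j_+$, we obtain (b).

For (c), the mean length of $\Gamma_{j_+}$ is at most

$$
\Lambda r+\frac{j_+\Lambda}{\lambda}\le\frac{2\Lambda r}{\delta^4}\le\frac{2\delta^3}{\eta}.
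$$

So this length exceeds $\delta^2/\eta$ with probability at most $2\delta$. The number of tip loops before $T_o$ takes each value with probability at most $2\eta$. It is therefore below $\delta/\eta$ with probability at most $2\delta+2\eta\le4\delta$, where we used $\eta\le\eta\Lambda r\le\delta$. These six failure probabilities sum to $16\delta$, which proves the claim.

*The stationary trajectory.* By reversibility, $(X_n,\dots,X_0)$ is a good path from a tip with probability at least $(1-16\delta)q'$. The probability that $X_0\ne o$ and $(X_0,\dots,X_n)$ is not a good path from a tip is at most $16\delta q'+\delta q$.

So with probability at least $(1-33\delta)q$, the reversed trajectory is good, and either $X_0=o$ or the forward trajectory is good. We work on this event. Both $a=X_0$ and $b=X_n$ lie in the strongly connected component of $o$, so $\mathcal I$ holds. Also $\mu(b)\le\delta^2$.

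Let $h$ be the tilt of the full trajectory, and consider the petal with tip $b$. By (a), none of its non-root states equals $a$. The equations for $h$ at those states are therefore the equations for the reversal of $\Gamma$. The equation of that path at $o$ follows from the others. Hence (b) gives $h(o)\le h(b)/m^2$.

By Lemma 3.2(1), $h\le h(o)$ outside this petal and $h\le h(b)$ inside it. Now (3.3) and (c) give

$$
\frac{1-W(b,b)}{W(b,b)}\le\frac{\delta^2/\eta+n/m^2}{\delta/\eta}=\delta+\frac1{\delta m}\le2\delta .
$$

Thus $W(b,b)\ge1-2\delta$. ∎

*Proof of Theorem 2.1.* Put $\delta=1/\lceil100/\varepsilon\rceil$. Use the petal of Lemma 3.5 in case 1 and that of Lemma 3.6 in case 2. For $K$ large in terms of $\delta$, the hypotheses give

$$
m\ge\delta^{-4},\qquad\eta\Lambda r\le\delta^7,\qquad d\ge2\sigma,\qquad8\sigma r\le\ell^2 .
$$

Choose $k=\min\{\lfloor(d-1)/\sigma\rfloor,\ \lfloor2mr(1-2\delta)\rfloor\}$. Then $k\ge1$, $k\sigma+1\le d$, and

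$$
q\ge\min\Big\{1-3\delta,\ \frac{d}{4m\sigma r}\Big\}.
$$

The probability in Lemma 4.1 is therefore at least $\min\{1-36\delta,\ d/(8m\sigma r)\}$, which proves the theorem. ∎

**Remark 4.2.** These chains also have mixing time $O_\varepsilon(1/\eta)$, so assuming fast mixing in place of a spectral gap does not help. Indeed, $p(o,o)\ge1/2$, and reversibility gives $P^t(o,o)\ge\mu(o)$ for even $t$. Hence $P^t(o,o)\ge\delta/2$ for all $t$. Together with (4.1), this gives the Doeblin condition $P^{\lceil2/\eta\rceil}(x,o)\ge\delta/4$ for all $x$.

**Remark 4.3.** One extra count removes the failure. If a step from $X_n$ to $X_0$ is appended, the path is closed, and its tilts are constant by Lemma 3.2(1). The two estimators are then within $2/(n+1)$ of $R_n$ and $\bar R_n$ in $\|\cdot\|_1$.

*Proof of Theorem 2.4.* Put $L=\lceil2\log n\rceil$. Give one state $o$ the mass $1/L$, and spread the remaining mass uniformly over a set $U$ of $nL$ states. Choose integers

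$$
4L\le s\le n-6L,\qquad n-L<t\le n,\qquad L<l_1,l_2,l_3\le2L .
$$

Let $I$ be the set of times in $(s-l_1,s+l_2)\cup(t-l_3,n]$, so that $|I|\le7L$. Consider the event that:

- $X_i=o$ for some $i<L$;
- $X_{s-l_1}=X_{s+l_2}=X_{t-l_3}=o$;
- the values $X_i$ with $i\in I$ lie in $U$ and occur only once in the whole sample, except that $X_s=X_t$ occurs exactly twice.

First reveal the coordinates outside $I$. The first two conditions hold with probability at least $1/(2L^3)$. Next reveal the coordinates in $I\setminus\{t\}$ one by one. Each is a new element of $U$ with conditional probability at least $(1-1/L)^2$. Finally, $X_t=X_s$ with probability $(1-1/L)/(nL)$. So the event has probability at least $c/(nL^4)$.

These events are disjoint for different choices of the parameters. Indeed, $t$ is the last time at which an earlier value is repeated, and it determines $s,l_1,l_2,l_3$. There are at least $nL^4/2$ choices, so the union has probability bounded below by an absolute constant.

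On this union, the component of $o$ is entered before time $L$ and is last occupied at time $t$. It has more than $L$ states and more than $L$ steps, while every other component has at most $L$ of each. So trimming keeps it and discards at most $2L$ observations.

The trimmed path ends at $b=X_t$. This state has exactly three incident edges. They begin three strands, of lengths $l_1,l_2,l_3$, which lead to $o$ through states visited once. The first state of the trimmed path is not $b$ and is not interior to a strand.

Put $D=\phi(b)-\phi(o)$. Lemma 3.2(3) and equation (3.2) at $b$ give $\sum_i\tanh(D/l_i)=1$. Hence $D\ge L/3$ and $D/l_i\ge1/6$. At distance $i$ from $b$ along a strand, we thus have $h\le e^{-i/3}h(b)$. Off the strands, Lemma 3.2(1) gives $h\le h(o)\le e^{-2L/3}h(b)\le h(b)/n$.

We have $N(u)=1$ at $b$ and at the interior states of the strands. Therefore

$$
\frac1{\hat\pi(b)}=\sum_u\frac{N(u)h(u)}{h(b)}\le1+3\sum_{i\ge1}e^{-i/3}+1\le11 .
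$$

Row $b$ of $W^{\rm rev}$ has three nonzero entries, so one of them is at least $1/33$. The corresponding entry of $D_\mu P$ is at most $1/(nL)$. ∎

### 4.2. The upper bound

The difficulty in Theorem 2.2 is that the network and its two terminals come from the same trajectory. We handle this with estimates that hold simultaneously for all subsets of $\Omega$. They rest on the next lemma, whose proof uses the decomposition familiar from expander Chernoff bounds [Hea08].

**Lemma 4.4.** *Let $(Y_j)$ be a stationary chain whose transition matrix $Q$ has norm at most $1/4$ on $L^0_{2,\mu}$. Let $F:\Omega^2\to\{0,1\}$, $p=\mathbb EF(Y_0,Y_1)$ and $\beta=\pm1/8$. Then*

$$
\mathbb E\,(1+\beta)^{\sum_{j<k}F(Y_j,Y_{j+1})}\le\exp\big(k(\beta+2\beta^2)p\big).
$$

*Proof.* Let $B(x,y)=Q(x,y)F(x,y)$. The left side equals $\langle\mathbf 1,(Q+\beta B)^k\mathbf 1\rangle_\mu$. Since $0\le B\le Q$ entrywise, $\|B\|_\mu\le1$. The functions $B\mathbf 1$ and $B^*\mathbf 1$ take values in $[0,1]$ and have mean $p$, so their norms are at most $\sqrt p$.

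Split $L_2(\mu)$ into the constants and $L^0_{2,\mu}$. Bounding the four blocks gives

$$
\|Q+\beta B\|_\mu\le\left\|\begin{pmatrix}1+\beta p&|\beta|\sqrt p\\|\beta|\sqrt p&3/8\end{pmatrix}\right\|\le1+\beta p+2\beta^2p .
$$

The last step holds because the first diagonal entry exceeds the second by at least $1/2$. ∎

*Proof of Theorem 2.2(1).* Write $\eta=\eta_p(P)$. We may assume $m\ge20$. Put $M=\lfloor m/20\rfloor$ and $\alpha=\eta/5$.

*Step 1: sampling at random times.* Let $0=\tau_0<\tau_1<\cdots$ have independent geometric increments of mean $1/\alpha$, independent of the chain. Then $\mathbb E\tau_{2M}\le n/2$ and $\operatorname{Var}\tau_{2M}\le n^2/(8M)$, so

$$
\mathbb P(\tau_{2M}>n)\le\frac1{2M}. \tag{4.2}
$$

The sequence $Y_j=X_{\tau_j}$ is a stationary chain with transition matrix $Q=\alpha P(I-(1-\alpha)P)^{-1}$. Resolvents are also used with this gap in [Zhu26]. For $f\in L^0_{2,\mu}$,

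$$
\|(I-(1-\alpha)P)f\|_\mu\ge(\eta-\alpha)\|f\|_\mu .
$$

Hence $Q$ has norm at most $\alpha/(\eta-\alpha)=1/4$ on that space.

*Step 2: uniform bounds for sets.* For $A\subset\Omega$, define the occupation and crossing counts

$$
\operatorname{Oc}(A)=\sum_{j=0}^{2M}\mathbb 1_A(Y_j),\qquad\operatorname{Cr}(A)=\sum_{j=M}^{2M-1}|\mathbb 1_A(Y_{j+1})-\mathbb 1_A(Y_j)| .
$$

Each term of $\operatorname{Cr}(A)$ has mean $2\langle\mathbb 1_A,(I-Q)\mathbb 1_A\rangle_\mu\ge\frac32\mu(A)(1-\mu(A))$. Lemma 4.4 gives

$$
\mathbb E\,(9/8)^{\operatorname{Oc}(A)}\le e^{15M\mu(A)/32},\qquad\mathbb E\,(7/8)^{\operatorname{Cr}(A)}\le e^{-9M\mu(A)/128},
$$

where the second bound assumes $\mu(A)\le1/2$.

Let $\xi$ be the largest of the variables

$$
\operatorname{Oc}(A)-5M\mu(A)\quad(A\subset\Omega),\qquad M\mu(A)-3\operatorname{Cr}(A)\quad(\mu(A)\le1/2).
$$

Each such variable $\zeta$ satisfies $\mathbb Ee^{\zeta/21}\le1$. For the first family this follows from $e^{1/9}\le9/8$ and Jensen's inequality, and for the second from $e^{-1/7}\le7/8$. There are at most $2^{d+1}$ variables, and the empty set gives zero. Therefore $\xi\ge0$ and $\mathbb E\xi\le21(d+1)\log2\le30d$.

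Integrating over level sets, we find that every $f:\Omega\to[0,1]$ satisfies

$$
\sum_{j=0}^{2M}f(Y_j)\le5M\mu(f)+\xi . \tag{4.3}
$$

If also $\mu\{f>0\}\le1/2$, then

$$
M\mu(f)\le3\sum_{j=M}^{2M-1}|f(Y_{j+1})-f(Y_j)|+\xi . \tag{4.4}
$$

Both inequalities hold for every outcome, so $f$ may depend on the trajectory.

*Step 3: an empirical Poincaré inequality.* We follow the proof of Cheeger's inequality. Put

$$
\mathcal D(f)=\sum_{j=M}^{2M-1}\big(f(Y_{j+1})-f(Y_j)\big)^2 .
$$

Let $f$ be as in (4.4). Apply (4.4) and then (4.3) to $f^2$, using $|x^2-y^2|\le30(x-y)^2+(x^2+y^2)/60$. This gives

$$
M\mu(f^2)\le90\,\mathcal D(f)+\tfrac1{10}\big(5M\mu(f^2)+\xi\big)+\xi ,
$$

and hence $M\mu(f^2)\le180\,\mathcal D(f)+3\xi$.

Now let $g:\Omega\to\mathbb R$ have a $\mu$-median $g_0$, and put $f_\pm=\min\{1,(g-g_0)_\pm\}$. Then $\mathcal D(f_+)+\mathcal D(f_-)\le\mathcal D(g)$, so

$$
\sum_{x,y}\mu(x)\mu(y)\min\{1,(g(x)-g(y))^2\}\le4\mu(f_+^2+f_-^2)\le\frac{720\,\mathcal D(g)+24\,\xi}{M}. \tag{4.5}
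$$

*Step 4: resistance between typical states.* For a time interval $I$, let $\operatorname{Res}_I$ be the resistance in the trace network of $(X_t)_{t\in I}$. Then $\rho_I=\min\{1,\operatorname{Res}_I\}$ is a metric on $\Omega$, and it does not increase when $I$ grows. Put

$$
\bar\rho_I(x)=\sum_y\mu(y)\rho_I(x,y).
$$

Let $I_*=[\tau_M,\tau_{2M}]$, and condition on the chain and the sampling times. On the states visited during $I_*$, let $g$ be the Gaussian field of that network. On the other states, let $g$ take independent standard Gaussian values.

Then $\operatorname{Var}(g(x)-g(y))\ge\rho_{I_*}(x,y)$ for all $x,y$. A standard Gaussian exceeds $1$ in absolute value with probability more than $1/4$. So the left side of (4.5) has conditional mean at least $\mu(\bar\rho_{I_*})/4$.

On the other hand, the triangle inequality and Foster's theorem give

$$
\mathbb E_g\mathcal D(g)=\sum_{j=M}^{2M-1}\operatorname{Res}_{I_*}(Y_j,Y_{j+1})\le\sum_{t=\tau_M}^{\tau_{2M}-1}\operatorname{Res}_{I_*}(X_t,X_{t+1})\le d-1 .
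$$

Averaging (4.5) over $g$ therefore yields

$$
\mu(\bar\rho_{I_*})\le\frac{C(d+\xi)}{M}. \tag{4.6}
$$

*Step 5: the endpoints.* For $0\le j<M$, the interval $[\tau_j,\tau_{j+2M}]$ contains $I_*$. By stationarity and monotonicity,

$$
\mathbb E\,\bar\rho_{[0,\tau_{2M}]}(X_0)=\mathbb E\,\bar\rho_{[\tau_j,\tau_{j+2M}]}(Y_j)\le\mathbb E\,\bar\rho_{I_*}(Y_j).
$$

Average over these $j$ and apply (4.3) with $f=\bar\rho_{I_*}$. Together with (4.2) and (4.6), this gives

$$
\mathbb E\,\bar\rho_{[0,n]}(X_0)\le5\,\mathbb E\mu(\bar\rho_{I_*})+\frac{\mathbb E\xi}{M}+\frac1{2M}\le\frac{Cd}{m}.
$$

The reversed chain has the same gap, and reversing a path does not change its trace network. So the same bound holds for $\mathbb E\,\bar\rho_{[0,n]}(X_n)$. Finally,

$$
\rho_{[0,n]}(X_0,X_n)\le\bar\rho_{[0,n]}(X_0)+\bar\rho_{[0,n]}(X_n)
$$

by the triangle inequality. ∎

*Proof of Theorem 2.2(2) and (3).* Part (2) follows from part (1) and Lemma 3.3.

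For probability matrices $W$ and $R$ we have $\|W-R\|_F^2\le\|W-R\|_1$. Hence

$$
\mathbb E\|W^{\rm ml}-D_\mu P\|_F^2\le2\,\mathbb E\|W^{\rm ml}-R_n\|_1+2\,\mathbb E\|R_n-D_\mu P\|_F^2\le\frac{Cd}m,
$$

by part (2) and (1.1). If $P$ is reversible, then $D_\mu P$ is symmetric, so $\|\bar R_n-D_\mu P\|_F\le\|R_n-D_\mu P\|_F$. The same argument then applies to $W^{\rm rev}$. ∎

## Appendix A. Harmonic numbers of a negative binomial variable

**Lemma A.1.** *Let $z\ge0$ be an integer, and let $Z$ be a sum of $z+1$ independent variables $G$ with $\mathbb P(G=i)=2^{-i-1}$ for $i\ge0$. Then, for an absolute constant $C_0$,*

$$
\mathbb EH(Z)=H(z)+\gamma(z),\qquad\gamma(z)=\sum_{i>z}\frac{2^{-i}}{i},\qquad\operatorname{Var}H(Z)\le\frac{C_0}{z+1}.
$$

*Proof.* We have $H(y)=\int_0^1\big(1-(1-u)^y\big)\,du/u$ and $\mathbb E(1-u)^G=1/(1+u)$. Therefore

$$
\mathbb EH(Z)=\int_0^1\frac{1-(1+u)^{-z-1}}{u}\,du=\sum_{i=0}^z\int_0^1\frac{du}{(1+u)^{i+1}}=\log2+\sum_{i=1}^z\frac{1-2^{-i}}{i}.
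$$

Since $\log2=\sum_{i\ge1}2^{-i}/i$, this is the first claim.

Put $k=z+1$. Then $Z$ has mean $k$, variance $2k$ and fourth central moment $O(k^2)$. In particular, $\mathbb P(Z<k/2)=O(k^{-2})$. On that event $|H(Z)-H(k)|\le H(k)$, and otherwise $|H(Z)-H(k)|\le2|Z-k|/k$. Hence

$$
\operatorname{Var}H(Z)\le\mathbb E\big(H(Z)-H(k)\big)^2\le\frac8k+\frac{C\,H(k)^2}{k^2}\le\frac{C_0}{k}.\qquad∎
$$
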